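\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\gen}{gen}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{D_{KL}}
\newcommand{\RD}{\mathfrak{RD}}
\newcommand{\Wb}{\overline{W}}
\newcommand{\Wh}{\hat{W}}

\title{Short Proofs of the Rate-Distortion and Margin Bounds on\\ Generalization Error for Distributed Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give short, self-contained proofs of the two main results of Sefidgaran, Chor and Zaidi on the average of $K$ models, each trained on its own $n$ samples. Their rate-distortion tail bound follows from conditioning on the bad event and changing measure once. Their bound for distributed support vector machines (SVM) follows from adding Gaussian noise to the averaged model and comparing it with the model of a random half of the clients. Neither block coding nor dimension reduction is needed, and the second proof does not use the first. The second proof also gives more: it removes a logarithmic factor, has small explicit constants, and improves the confidence term from $\log(1/\delta)/n$ to $\log(1/\delta)/(nK)$.
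\end{abstract}

\section{Introduction}

A learned model is useful only if its performance on the training set carries over to new data. The loss of performance is its \emph{generalization error}. Russo and Zou~\cite{RZ} and Xu and Raginsky~\cite{XR} bounded this error by the information that the model holds about the training set. Sefidgaran, Gohari, Richard and \c{S}im\c{s}ekli~\cite{SGRS} showed that it is enough to measure the information held by a lossy version of the model, which leads to rate-distortion functions.

In distributed learning, $K$ clients train separately on $n$ samples each and a server averages their models. Following the in-expectation bounds of~\cite{YDP,BDP}, Sefidgaran, Chor and Zaidi~\cite{SCZ} proved two main results for this setting. The first~\cite[Theorem~3]{SCZ} is a tail bound in terms of the rate-distortion functions of single clients. It is proved by block coding: one takes $m$ independent copies of the system, invokes a tail bound of~\cite{SGRS}, reduces the $m$-letter rate to a single-letter one, and lets $m\to\infty$. The second~\cite[Theorem~5]{SCZ} says that the complexity term in the margin bound for distributed SVM (DSVM) is of order $1/(K\sqrt n)$ up to logarithms, against $1/\sqrt{nK}$ for centralized training. It is deduced from the first by a Johnson--Lindenstrauss projection, a truncation, and uniform noise on a ball. This leaves four error terms, which are controlled by estimates from~\cite{GKL} and a spherical-cap computation, and four parameters to tune. Later work extends the rate-distortion approach to several rounds~\cite{SCZW} and to heterogeneous clients~\cite{KCSZ}. We are not aware of a published direct proof of the DSVM bound.

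In this work, we prove both results in full, each in about half a page. For the general tail bound, we examine just one distribution, the law of the system given that the bound fails. For DSVM, we use one observation: \emph{a random half of the clients determines the averaged model to within $1/\sqrt K$, and is independent of the data of the other half}. Gaussian noise hides the discrepancy at a small cost in divergence, and Hoeffding's lemma does the rest.

The ingredients are known. Conditioning on an event and paying for it in divergence is Marton's argument~\cite{Marton}. For generalization, the closest work is the variational representation of tail probabilities in~\cite[Lemma~24]{SGRS}, developed in~\cite{SZ} and applied to federated learning in~\cite{SCZW}. Our first proof is a shortcut through that method rather than a new one. Gaussian noise is the standard device of PAC-Bayes margin bounds~\cite{LS,McA}. Priors built from part of the sample appear in~\cite{APS,MGG,NHDKR}, and averaging over a random bipartition is the usual proof of decoupling~\cite[Section~6.1]{Ver}. What appears to be new is the use of such a bipartition of the \emph{clients}, which yields the DSVM rate with no stability assumption on the local algorithms.

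\paragraph{Notation.} We write $[K]=\{1,\dots,K\}$ and $W_{1:K}=(W_1,\dots,W_K)$. Deleting the $i$th entry gives $W_{1:K\setminus i}$. The Kullback--Leibler divergence is $\KL$, mutual information is $I$, and logarithms are natural. All spaces are standard Borel. A variable $X$ is $\sigma$-subgaussian if $\E e^{\lambda(X-\E X)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. Hoeffding's lemma~\cite{Hoe} states that a variable confined to an interval of length $l$ is $(l/2)$-subgaussian.

\section{Preliminaries and problem setup}

Both proofs use the easy direction of the Donsker--Varadhan formula, which is a form of Jensen's inequality.

\begin{lemma}\label{lem:dv}
If $\KL(\nu\|\pi)$ and $\E_\pi e^f$ are finite, then $\E_\nu f$ exists in $[-\infty,\infty)$ and
\[
\E_\nu f\le \KL(\nu\|\pi)+\log\E_\pi e^f .
\]
\end{lemma}
\begin{proof}
With $r=\mathrm d\nu/\mathrm d\pi$, we have $\E_\nu[f-\log r]\le\log\E_\nu[e^f/r]\le\log\E_\pi e^f$.
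\end{proof}

\paragraph{Problem setup.} The setup is that of~\cite{SCZ}. Client $i\in[K]$ holds a dataset $S_i=(Z_{i,1},\dots,Z_{i,n})\sim\mu^{\otimes n}$ and computes from it a model $W_i\in\R^d$ by an arbitrary, possibly randomized, algorithm. The pairs $(S_i,W_i)$ are independent, and $P$ denotes their joint law. The server outputs $\Wb=\frac1K\sum_iW_i$. For a loss $\ell$, put
\begin{equation}\label{eq:gen}
\gen(S_i,w)\coloneqq\E_{Z\sim\mu}\,\ell(Z,w)-\frac1n\sum_{j\in[n]}\ell(Z_{i,j},w),
\qquad
\gen(S_{1:K},w)\coloneqq\frac1K\sum_{i\in[K]}\gen(S_i,w).
\end{equation}

\section{Information-theoretic bounds on the generalization error}

Fix a set $\hat{\mathcal W}$ of compressed hypotheses with its own loss $\hat\ell$. For $\hat w\in\hat{\mathcal W}$, the quantity $\gen(S_i,\hat w)$ is computed with $\hat\ell$. Given a law $Q$ of $(S_{1:K},W_{1:K})$ and $\epsilon\in\R$, call a kernel $P_{\Wh|S_i,W_{1:K\setminus i}}$ \emph{admissible} if
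\begin{equation}\label{eq:dist}
\E\big[\gen(S_i,\Wb)-\gen(S_i,\Wh)\big]\le\epsilon ,
\end{equation}
and let
\[
\RD_i(Q,\epsilon)\coloneqq\inf_{\text{admissible kernels}} I(S_i;\Wh\mid W_{1:K\setminus i}),\qquad \inf\emptyset=\infty .
\]
Both the expectation and the mutual information are taken under $Q\,P_{\Wh|S_i,W_{1:K\setminus i}}$.

\begin{theorem}\label{th:rd}
Let $\hat\ell(Z,\hat w)$, $Z\sim\mu$, be $\sigma$-subgaussian for every $\hat w\in\hat{\mathcal W}$, and let $\epsilon\in\R$.
\begin{itemize}[leftmargin=2em]
\item[i)] For $\delta\in(0,1)$, put $R_\delta\coloneqq\max_{i}\sup\{\RD_i(Q,\epsilon):\KL(Q\|P)\le\log(1/\delta)\}$. With probability at least $1-\delta$,
\[
\gen(S_{1:K},\Wb)\le\epsilon+\sqrt{2\sigma^2\big(R_\delta+\log(1/\delta)\big)/n}.
\]
\item[ii)] In expectation, $\E[\gen(S_{1:K},\Wb)]\le\epsilon+\sqrt{2\sigma^2\max_i\RD_i(P,\epsilon)/n}$.
\end{itemize}
\end{theorem}

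Part i) is \cite[Theorem~3]{SCZ}, with the same constants. Part ii) is the client-wise bound of \cite[Theorem~4]{SCZ}, in the form in which it is applied there. The proof is in Appendix~\ref{pr:rd}. In~\cite{SCZ}, block coding serves to remove the factor $K$ lost in a union bound over the clients. After conditioning on the bad event we deal only with expectations, which can be averaged over the clients at no cost.

\begin{remark}
The proof uses no property of the variables $\gen(S_i,\Wb)$ other than that their average is $\gen(S_{1:K},\Wb)$. It therefore also covers the variants noted in~\cite{SCZ}: margin errors, client-dependent distributions $\mu_i$, and randomized aggregation, for which $P$ and $Q$ should include $\Wb$.
\end{remark}

\section{Distributed support vector machines}

Now let $z=(x,y)\in\R^d\times\{-1,+1\}$ and $\ell_\theta(z,w)\coloneqq\mathbf 1\{y\langle x,w\rangle<\theta\}$. For a margin $\theta>0$, the quantity of interest is
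\[
\gen_\theta(S_{1:K},w)\coloneqq\E_{Z\sim\mu}\,\ell_0(Z,w)-\frac1{nK}\sum_{i\in[K]}\sum_{j\in[n]}\ell_\theta(Z_{i,j},w).
\]

\begin{theorem}\label{th:svm}
Let $B>0$, and suppose that $\|X\|\le B$ and $\|W_i\|\le1$, $i\in[K]$, almost surely. Fix $\eta\in(0,1]$.
\begin{itemize}[leftmargin=2em]
\item[i)] For $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\gen_\theta(S_{1:K},\Wb)\le\eta+\sqrt{\frac{8B^2\log(1/\eta)}{nK^2\theta^2}+\frac{2\log(1/\delta)}{nK}} .
\]
\item[ii)] In expectation,
\[
\E\big[\gen_\theta(S_{1:K},\Wb)\big]\le\eta+\sqrt{\frac{8B^2\log(1/\eta)}{nK^2\theta^2}} .
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{pr:svm}. Under the same hypotheses, \cite[Theorem~5]{SCZ} states the tail bound
\[
\mathcal O\left(\frac1{nK\sqrt K}+\sqrt{\frac{\big(\frac{B}{K\theta}\big)^2\log(nK\sqrt K)\,\log\max\big(\frac{K\theta}{B},2\big)+\log(1/\delta)}{n}}\right),
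\]
and the same bound without $\log(1/\delta)$ in expectation. Both follow from Theorem~\ref{th:svm} with $\eta=1/(nK\sqrt K)$, because $\log\max(K\theta/B,2)\ge\log 2$ and $K\ge1$.

\begin{remark}
The confidence term in Theorem~\ref{th:svm} has the order that Hoeffding's inequality gives for one fixed classifier tested on all $nK$ samples. In~\cite{SCZ}, the tail bound compares favorably with the centralized one only when $\log(1/\delta)/n$ does not dominate. The bound above is never worse than its own centralized case, obtained by replacing $(n,K)$ with $(nK,1)$.
\end{remark}

\begin{remark}
Avoiding the projection also closes a gap for large $K$. The proof in~\cite{SCZ} projects to dimension $m=\lceil112(B/(K\theta))^2\log(nK\sqrt K)\rceil$. Since $m\ge1$, the resulting bound on the rate is always at least $\log 3$, whereas the rate in the stated theorem tends to zero as $K\to\infty$. The variance of Gaussian noise needs no rounding, so our proof covers all $K$.
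\end{remark}

\begin{remark}
Two standard routes are worth comparing. One can center a Gaussian prior at $\E\Wb$, as Rivasplata et al.~\cite{RPSSS} do for stable algorithms. This needs a vector concentration inequality and multiplies the complexity term by $\log(1/\delta)$, so it does not give the tail bound of~\cite{SCZ}. One can also freeze all clients but one and apply Rademacher margin theory~\cite{KP}. This needs the symmetrization, contraction and bounded-differences inequalities, and leaves the confidence term at $\log(1/\delta)/n$. Our proof uses none of these tools.
\end{remark}

\section{Concluding remarks}

Each of the two main results of~\cite{SCZ} reduces to one change of measure. For DSVM, the proof also explains the rate $1/(K\sqrt n)$. It is the product of $1/\sqrt{nK}$, the statistical error of the pooled sample, and $1/\sqrt K$, the accuracy with which half of the clients predict the averaged model. The argument needs the clients to be independent. We do not know whether it adapts to the multi-round setting of~\cite{SCZW}, where they are not.

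\begin{thebibliography}{99}\small
\bibitem{RZ} D.~Russo and J.~Zou. Controlling bias in adaptive data analysis using information theory. \emph{AISTATS}, 2016.
\bibitem{XR} A.~Xu and M.~Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. \emph{NeurIPS}, 2017.
\bibitem{SGRS} M.~Sefidgaran, A.~Gohari, G.~Richard, and U.~\c{S}im\c{s}ekli. Rate-distortion theoretic generalization bounds for stochastic learning algorithms. \emph{COLT}, 2022. arXiv:2203.02474.
\bibitem{YDP} S.~Yagli, A.~Dytso, and H.~V.~Poor. Information-theoretic bounds on the generalization error and privacy leakage in federated learning. arXiv:2005.02503, 2020.
\bibitem{BDP} L.~P.~Barnes, A.~Dytso, and H.~V.~Poor. Improved information theoretic generalization bounds for distributed and federated learning. \emph{ISIT}, 2022.
\bibitem{SCZ} M.~Sefidgaran, R.~Chor, and A.~Zaidi. Rate-distortion theoretic bounds on generalization error for distributed learning. \emph{NeurIPS}, 2022. arXiv:2206.02604.
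\bibitem{GKL} A.~Gr{\o}nlund, L.~Kamma, and K.~G.~Larsen. Near-tight margin-based generalization bounds for support vector machines. \emph{ICML}, 2020.
\bibitem{SCZW} M.~Sefidgaran, R.~Chor, A.~Zaidi, and Y.~Wan. Lessons from generalization error analysis of federated learning: You may communicate less often! \emph{ICML}, 2024. arXiv:2306.05862.
\bibitem{KCSZ} M.~Kavian, R.~Chor, M.~Sefidgaran, and A.~Zaidi. Heterogeneity matters even more in distributed learning: Study from generalization perspective. arXiv:2503.01598, 2025.
\bibitem{Marton} K.~Marton. A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inform. Theory}, 32(3), 1986.
\bibitem{SZ} M.~Sefidgaran and A.~Zaidi. Data-dependent generalization bounds via variable-size compressibility. arXiv:2303.05369, 2023.
\bibitem{LS} J.~Langford and J.~Shawe-Taylor. PAC-Bayes \& margins. \emph{NeurIPS}, 2002.
\bibitem{McA} D.~McAllester. Simplified PAC-Bayesian margin bounds. \emph{COLT}, 2003.
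\bibitem{APS} A.~Ambroladze, E.~Parrado-Hern\'andez, and J.~Shawe-Taylor. Tighter PAC-Bayes bounds. \emph{NeurIPS}, 2006.
\bibitem{MGG} Z.~Mhammedi, P.~Gr\"unwald, and B.~Guedj. PAC-Bayes un-expected Bernstein inequality. \emph{NeurIPS}, 2019.
\bibitem{NHDKR} J.~Negrea, M.~Haghifam, G.~K.~Dziugaite, A.~Khisti, and D.~M.~Roy. Information-theoretic generalization bounds for SGLD via data-dependent estimates. \emph{NeurIPS}, 2019.
\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{Hoe} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.
\bibitem{RPSSS} O.~Rivasplata, E.~Parrado-Hern\'andez, J.~Shawe-Taylor, S.~Sun, and C.~Szepesv\'ari. PAC-Bayes bounds for stable algorithms with instance-dependent priors. \emph{NeurIPS}, 2018. arXiv:1806.06827.
\bibitem{KP} V.~Koltchinskii and D.~Panchenko. Empirical margin distributions and bounding the generalization error of combined classifiers. \emph{Ann. Statist.}, 30(1), 2002.
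\bibitem{SC} L.~A.~Stefanski and R.~J.~Carroll. Deconvoluting kernel density estimators. \emph{Statistics}, 21(2), 1990.
\end{thebibliography}

\appendix
\section*{Appendices}
Appendix~\ref{sec:other} states a refinement that is not needed for the main results. Appendix~\ref{sec:proofs} contains the proofs.

\section{Other results}\label{sec:other}

A different choice of noise removes the last logarithm from Theorem~\ref{th:svm}, at the price of a larger constant.

\begin{proposition}\label{prop:nolog}
There is a universal constant $C$ such that, under the hypotheses of Theorem~\ref{th:svm}, $\E[\gen_\theta(S_{1:K},\Wb)]\le CB/(K\theta\sqrt n)$ and, with probability at least $1-\delta$,
\[
\gen_\theta(S_{1:K},\Wb)\le C\sqrt{\frac{B^2}{nK^2\theta^2}+\frac{\log(1/\delta)}{nK}} .
\]
\end{proposition}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{th:rd}}\label{pr:rd}

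\begin{proof}
Fix $i$ and a law $Q$ for which $\KL(Q\|P)$ and $\RD_i(Q,\epsilon)$ are finite, and write $U=W_{1:K\setminus i}$. Take an admissible kernel with finite mutual information, and let $\nu$ be the law of $(S_i,U,\Wh)$ that it induces from $Q$. Put $\pi\coloneqq P_{S_i,U}\,\nu_{\Wh|U}$. By the chain rule for divergence,
\[
\KL(\nu\|\pi)=\KL(Q_{S_i,U}\|P_{S_i,U})+I(S_i;\Wh\mid U)\le\KL(Q\|P)+I(S_i;\Wh\mid U).
\]
Under $\pi$, the dataset $S_i\sim\mu^{\otimes n}$ is independent of $(U,\Wh)$, so $\E_\pi e^{\lambda\gen(S_i,\Wh)}\le e^{\lambda^2\sigma^2/(2n)}$. For $\lambda>0$, the constraint \eqref{eq:dist} and Lemma~\ref{lem:dv} now give
\[
\E_Q[\gen(S_i,\Wb)]\le\epsilon+\E_\nu[\gen(S_i,\Wh)]\le\epsilon+\frac{\KL(\nu\|\pi)}{\lambda}+\frac{\lambda\sigma^2}{2n}.
\]
Take the infimum over $\lambda$ and over the kernel, and average over $i$. Whenever the right-hand side below is finite, we obtain
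\begin{equation}\label{eq:anyQ}
\E_Q[\gen(S_{1:K},\Wb)]\le\epsilon+\sqrt{2\sigma^2\big(\max\nolimits_i\RD_i(Q,\epsilon)+\KL(Q\|P)\big)/n}.
\end{equation}

Part ii) is the case $Q=P$. For part i), let $\Delta$ be the claimed bound, which we may assume finite. Suppose that the event $F=\{\gen(S_{1:K},\Wb)>\Delta\}$ has $P(F)>\delta$. Then $Q=P(\,\cdot\mid F)$ satisfies $\KL(Q\|P)=\log(1/P(F))<\log(1/\delta)$, so \eqref{eq:anyQ} gives $\E_Q[\gen(S_{1:K},\Wb)]\le\Delta$. This contradicts $Q(F)=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:svm}}\label{pr:svm}

\begin{proof}
Write $G=\gen_\theta(S_{1:K},\Wb)$. Since $G\le1$, we may assume $\eta<1$. Draw $N\sim\mathcal N(0,\tau^2\mathrm I_d)$, where $\tau^2=\theta^2/(8B^2\log(1/\eta))$, and a uniformly random subset $A\subseteq[K]$. They are independent of each other and of $(S_{1:K},W_{1:K})$. Subscripts on $\E$ show which variables are averaged.

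\emph{Step 1: add noise.} Let $\hat\ell=\ell_{\theta/2}$. For $\|x\|\le B$, the variable $y\langle x,N\rangle$ is a centered Gaussian with variance at most $\tau^2B^2$. Each of its two tails beyond $\pm\theta/2$ thus has probability at most $\frac12e^{-\theta^2/(8\tau^2B^2)}=\eta/2$. Only the upper tail can lift a negative margin to $\theta/2$, and only the lower tail can push a margin of at least $\theta$ below $\theta/2$. Hence, for every $w$,
\begin{equation}\label{eq:sandwich}
\ell_0(z,w)-\eta/2\le\E_N\,\hat\ell(z,w+N)\le\ell_\theta(z,w)+\eta/2 .
\end{equation}

\emph{Step 2: split the clients.} With $\gen(S_i,w)$ as in \eqref{eq:gen} for the loss $\hat\ell$, put
\[
g_A(w)\coloneqq\frac2K\sum_{i\in A}\gen(S_i,w),\qquad V_A\coloneqq\frac2K\sum_{i\notin A}W_i .
\]
Each $i$ lies in $A$ with probability $1/2$, so \eqref{eq:sandwich} gives
\begin{equation}\label{eq:split}
G-\eta\le\E_{A,N}\,g_A(\Wb+N).
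\end{equation}
Also $\Wb-V_A=\frac1K\sum_i\pm W_i$ with independent fair signs, so
\begin{equation}\label{eq:close}
\E_A\|\Wb-V_A\|^2=\frac1{K^2}\sum_{i}\|W_i\|^2\le\frac1K .
\end{equation}

\emph{Step 3: change measure.} Fix $(S_{1:K},W_{1:K})$. Let $\nu$ and $\pi$ be the laws of $(A,\Wb+N)$ and $(A,V_A+N)$. By the formula for the divergence between two Gaussians and \eqref{eq:close},
\[
\KL(\nu\|\pi)=\frac{\E_A\|\Wb-V_A\|^2}{2\tau^2}\le\frac{4B^2\log(1/\eta)}{K\theta^2}\eqqcolon R .
\]
For $\lambda>0$, \eqref{eq:split} and Lemma~\ref{lem:dv} therefore yield
\[
e^{\lambda(G-\eta)}\le e^{R}\;\E_{A,N}\,e^{\lambda g_A(V_A+N)} .
\]
Now average over $(S_{1:K},W_{1:K})$ as well. Given $A$, $N$ and $(W_i)_{i\notin A}$, the vector $V_A+N$ is fixed, and the samples of the clients in $A$ are still i.i.d.\ with law $\mu$. So $g_A(V_A+N)$ is a sum of at most $nK$ independent centered terms, each confined to an interval of length $2/(nK)$. By Hoeffding's lemma,
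\begin{equation}\label{eq:mgf}
\E\,e^{\lambda(G-\eta)}\le\exp\Big(R+\frac{\lambda^2}{2nK}\Big).
\end{equation}

For $t>0$, Markov's inequality with $\lambda=nKt$ gives $P(G-\eta>t)\le e^{R-nKt^2/2}$. Equating the right-hand side to $\delta$ proves i). Jensen's inequality with $\lambda=\sqrt{2nKR}$ gives $\E G-\eta\le\sqrt{2R/(nK)}$, which is ii).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:nolog}}

\begin{proof}
We change $N$ and $\hat\ell$ so that \eqref{eq:sandwich} holds with $\eta=0$, using the classical deconvolution formula for Laplace noise (see~\cite{SC}).

Let $T$ have density $te^{-t}$ on $(0,\infty)$, so that $\E[1/T]=1$. Given $T$, let $N\sim\mathcal N(0,2T\theta^2B^{-2}\mathrm I_d)$. Put $s=\|x\|/B\le1$. The characteristic function of $y\langle x,N\rangle/\theta$ is $\E e^{-Ts^2\omega^2}=(1+s^2\omega^2)^{-2}$. This variable thus has the law of $s(L_1+L_2)$, where $L_1,L_2$ are independent with density $\frac12e^{-|u|}$. If $f,f',f''$ are bounded and continuous, two integrations by parts on each half-line give
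\begin{equation}\label{eq:laplace}
\E\,(f-s^2f'')(u+sL_1)=f(u),\qquad u\in\R .
\end{equation}

Fix a smooth $\phi\colon\R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$, and set
\[
\hat\ell(z,w)\coloneqq\big(\phi-2s^2\phi''+s^4\phi^{(4)}\big)\big(y\langle x,w\rangle/\theta\big).
\]
Then $|\hat\ell|\le c\coloneqq1+2\|\phi''\|_\infty+\|\phi^{(4)}\|_\infty$. Applying \eqref{eq:laplace} to $f=\phi-s^2\phi''$ and then to $f=\phi$ shows that $\E_N\hat\ell(z,w+N)=\phi(y\langle x,w\rangle/\theta)$. This lies between $\ell_0(z,w)$ and $\ell_\theta(z,w)$, as required.

Steps 2 and 3 of Appendix~\ref{pr:svm} now apply with $\eta=0$ and two changes. First, convexity of divergence and \eqref{eq:close} give
\[
\KL(\nu\|\pi)\le\E_{A,T}\,\frac{B^2\|\Wb-V_A\|^2}{4T\theta^2}\le\frac{B^2}{4K\theta^2}\eqqcolon R .
\]
Second, the intervals in Hoeffding's lemma have length $4c/(nK)$. So \eqref{eq:mgf} becomes $\E e^{\lambda G}\le\exp\big(R+2c^2\lambda^2/(nK)\big)$, and the inequalities of Markov and Jensen give both claims with $C=\sqrt8\,c$.
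\end{proof}

\end{document}
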